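# The intersection of a line with the independent set polytope of a matroid in a subquadratic number of rank calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M$ be a loopless matroid on $n$ elements, given by a rank oracle, and let $u$ be a vector of integers between $1$ and $W$. We give a randomized polynomial algorithm which finds exactly, with high probability, the point where the half-line generated by $u$ leaves the independent set polytope of $\mathcal M$. It makes $n^{5/3}(\log nW)^{O(1)}$ oracle calls. The same bound holds for the strength of $\mathcal M$ and for its whole principal partition. As far as we know, no bound below $n^2$ was known, even for unit weights. The algorithm is a cutting method in which each greedy basis is replaced by a tree of exchanges, of which only one random branch is read.

**Keywords:** Algorithm, matroid, rank oracle, strength, principal partition, submodular function.

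## 1 Introduction

Let $\mathcal M$ be a matroid on a set $E$ of $n\ge2$ elements, with rank function $r$. We identify a subset of $E$ with its incidence vector and we write $c(S)=\sum_{e\in S}c(e)$. By a theorem of J. Edmonds [12], the convex hull of the independent sets is

$$P(\mathcal M)=\{x\in\mathbb R_+^E \mid x(S)\le r(S)\text{ for all }S\subseteq E\}.$$

For a positive vector $u$, the half-line $\{\lambda u\mid\lambda\ge0\}$ leaves this polytope at the value

$$(PL):\qquad \lambda_{\max}=\max\{\lambda\mid \lambda u\in P(\mathcal M)\}.$$

A companion of $\lambda_{\max}$ is the *strength*, which for a graph measures the resistance of a network to an attack [11]:

$$\sigma(\mathcal M,u)=\min\left\{\frac{u(E\setminus S)}{r(E)-r(S)}\ \Big|\ r(S)<r(E)\right\}.$$

A. Skoda [23] solves $(PL)$ by a geometric method which calls the greedy algorithm at each iteration. He bounds the average number of iterations by $4n^5$ in a probabilistic model of the run, and he obtains the strength from at most $n$ programs $(PL)$. He suggests that the special structure of these polytopes should lead to better algorithms. We take up this question, and we measure an algorithm by its number of calls to an oracle for $r$.

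Combinatorial strongly polynomial algorithms are due to W.H. Cunningham [10], H. Narayanan [21], and J. Fonlupt and A. Skoda [14]. The best bounds we know, however, treat $r$ as an arbitrary submodular function. An integer submodular function bounded by $M$ can be minimized with $O(n^2\log nM)$ evaluations [19], or with $O(n^2\log n)$ evaluations in exponential time [18]. See [17] for the parametric problem. The exponent $2$ has a simple cause: these methods make about $n$ cuts, and each cut is a greedy basis which costs $n$ calls.

Fewer calls are known to suffice in special situations. There are algorithms for functions with small values [7, 1], the second of which makes $\tilde O(nM^2)$ evaluations. (The notation $\tilde O$ hides powers of $\log n$.) There are also algorithms for packing or covering with $k$ bases [4, 22], with bounds which grow at least like $k\,r(E)$. Neither gives a subquadratic bound for $(PL)$, because the denominator of $\lambda_{\max}$ can be of order $n$ even for unit weights. For graphs, almost-linear time has recently been reached by flow techniques [13, 8], which have no counterpart in a general matroid.

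We prove:

**Theorem 1.1** *Let $\mathcal M$ be a loopless matroid given by a rank oracle and let $u\in\{1,\dots,W\}^E$. There is a randomized polynomial algorithm which makes $n^{5/3}(\log nW)^{O(1)}$ calls and which, with probability at least $1-1/n$, computes exactly $\lambda_{\max}$, the strength and the principal partition of $(\mathcal M,u)$.*

The principal partition is recalled in section 2. Theorem 1.1 follows from a result on the most violated inequality, which in particular tests membership in $P(\mathcal M)$.

**Theorem 1.2** *Let $\mathcal M$ be given by a rank oracle and let $x\in\mathbb Q_+^E$ have common denominator $q$. There is a randomized polynomial algorithm which makes $\tilde O(n^{5/3}+n\log q)$ calls and which, with probability at least $1/2$, returns a set minimizing $r(S)-x(S)$.*

Let us describe the algorithm. Fix a minimizer $S^*$. Instead of a convex combination of vertices, we look for one basis $B$ with $|B\cap S^*|=r(S^*)$, from which a minimizer is easy to find. Since ranks are integers, it is enough to bring $r(S^*)-|B\cap S^*|$ below $1$. We halve a bound on this difference $O(\log n)$ times.

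Each halving takes $\tilde O(n)$ steps of a cutting method, so a step may use only $\tilde O(n^{2/3})$ calls. This is too few to compute a greedy basis. We therefore arrange the exchanges leading from $B$ to a better basis in a tree, whose branches can be applied independently, and we read one random branch. An exchange whose value varies little over the current search region can be estimated by this sampling. An exchange whose value varies much gives a good cut by itself. Exchanges which are too large to be computed are copied from a stock of bases prepared in advance.

Several tools come from earlier work. Finding exchanges by binary search is from [6]. The stock is built by a variant of the push-relabel method for matroids [15, 22]. The completion of an approximate solution to an exact one goes back to [21], and our final step adapts an argument of [3], with the approximate centroids of [2]. Random estimates of differences of greedy vectors appear in [7, 1]. Exponential weights on a convex body go back to T. Cover [9]. The main new points are the tree of exchanges (theorem 4.1) and the rule which reads it (section 4.3).

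Section 2 deduces theorem 1.1 from theorem 1.2. Section 3 gives the first and last stages of the algorithm, and section 4 gives the main stage.

## 2 Strength of a matroid

For $\lambda\ge0$ put $f_\lambda(S)=r(S)-\lambda u(S)$ and $F(\lambda)=\min_S f_\lambda(S)$. The function $F$ is concave and piecewise linear. Up to the term $\lambda u(E)$, it is the function $z(\lambda)$ of [23]. By the definitions, $\lambda_{\max}$ is the largest $\lambda$ such that $F(\lambda)=0$, and $1/\sigma(\mathcal M,u)$ is the smallest $\lambda$ such that $E$ minimizes $f_\lambda$. These are the first and the last breakpoints of $F$. The following fact is classical [16].

**Proposition 2.1** *If $\lambda<\lambda'$, $S$ minimizes $f_\lambda$ and $S'$ minimizes $f_{\lambda'}$, then $S\subseteq S'$.*

**Proof:** By submodularity,
$$f_\lambda(S\cap S')+f_{\lambda'}(S\cup S')\le f_\lambda(S)+f_{\lambda'}(S')-(\lambda'-\lambda)\,u(S\setminus S').$$
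Hence $u(S\setminus S')=0$. ∎

So the linear pieces of $F$ correspond to a chain of sets. The differences of consecutive sets of this chain form the *principal partition*.

**Proof of theorem 1.1 from theorem 1.2:** We proceed by dichotomy. The set $\emptyset$ minimizes $f_0$, and $E$ minimizes $f_\lambda$ for $\lambda\ge1$. Suppose we know minimizers $S'\subseteq S''$ at the two ends of an interval $[\lambda',\lambda'']\subseteq[0,1]$. If $S'=S''$, this set is optimal on the whole interval. Otherwise, by proposition 2.1, we obtain a minimizer at the midpoint by applying theorem 1.2 to the minor $(\mathcal M|S'')/S'$. We then treat both halves.

The breakpoints of $F$ have denominators at most $nW$, so they are at least $(nW)^{-2}$ apart. We stop at a depth $O(\log nW)$ where the intervals are shorter than this. Each interval then contains at most one breakpoint, so $F(\lambda)=\min(f_\lambda(S'),f_\lambda(S''))$ on it. This gives $F$ and the chain.

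At a given depth the minors have disjoint ground sets, and the denominators are $(nW)^{O(1)}$. We repeat each minimization $O(\log nW)$ times and keep the best set, so that all of them succeed with probability at least $1-1/n$. The bound follows. ∎

## 3 Algorithms using exchanges of elements

From now on $f(S)=r(S)-x(S)$. We fix a minimizer $S^*$, unknown to the algorithm. We write $v$ for its incidence vector and $f^*=f(S^*)$.

An element with $x(e)>1$ belongs to every minimizer. Replacing $x$ by $\min(x,2)$ therefore does not change the minimizers, and we suppose $x\le2$. We also suppose that $n$ exceeds a suitable absolute constant, since otherwise we can query all sets. We put

$$h=\lceil\log_2n\rceil+1,\qquad \varepsilon=\frac1{1000h},\qquad \tau=\lceil n^{1/3}\rceil,\qquad Q=\left\lceil200h\sqrt{n\tau/\varepsilon}\,\right\rceil .$$

Then $Q=\tilde O(n^{2/3})$, $n/\tau\le Q$ and $128h\tau\le Q\le n$. We write $s^+=\max(s,0)$.

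### 3.1 Definition of the deficit and preliminary results

The *deficit* of a basis $A$ on a set $S$ is the nonnegative integer
$$\delta_A(S)=r(S)-|A\cap S|.$$
Thus $f(S)=(A-x)(S)+\delta_A(S)$.

Suppose $A$ is ordered and $e\notin A$ is not a loop. The last element of $A$ in the circuit of $A+e$ is the last element of the shortest prefix of $A$ which spans $e$. Binary search finds it with $O(\log n)$ calls.

Fix a numbering of $E$. To a basis $A$ we associate the order which lists $A$ first and then $E\setminus A$, each part by increasing number. For $S\subseteq S'$, let $A[S,S']$ be the basis of $(\mathcal M|S')/S$ selected by the greedy algorithm in this order.

**Lemma 3.1** *Let $S\subseteq R\subseteq S'$.*

- *(i) $A[S,S']$ can be computed with $O((1+\delta_A(S)+\delta_A(S'))\log n)$ calls. It can also be computed with $|S'\setminus S|+1$ calls.*
- *(ii) $r(S)+|A[S,S']\cap R|\ge|A\cap R|$.*
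- *(iii) The vector $A[S,R]+A[R,S']-A[S,S']$ is nonnegative on $R$, nonpositive outside $R$, and has sum zero.*

**Proof:** Let $A'=A\cap(S'\setminus S)$. We have $r(S\cup A')\ge|A\cap S'|$. Hence the greedy algorithm rejects
$$|A'|-r(S\cup A')+r(S)\le\delta_A(S)$$
elements of $A'$, and it accepts $r(S')-r(S\cup A')\le\delta_A(S')$ elements outside $A$. Once $r(S)$ and $r(S\cup A')$ are known, one call gives the number of these exceptional elements in any prefix of the order. So each of them is found by binary search, which proves (i).

The bound on the rejected elements gives $|A[S,S']\cap R|\ge|A\cap R|-|A\cap S|-\delta_A(S)$, which is (ii).

An element is accepted when it is not spanned by the contracted set together with its predecessors. When we pass from $A[S,S']$ to $A[S,R]$ and $A[R,S']$, this spanning set decreases for the elements of $R$ and increases for the others. This gives the signs in (iii). The sum is zero because both sides have $r(S')-r(S)$ elements. ∎

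We also need two known facts on logconcave distributions [20].

First, a linear form of a logconcave random vector is logconcave. A real logconcave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>s)\le e^{1-s}$. Consequently, for an absolute constant $C\ge1$,

$$\Pr(X\ge1/8)\ge1/5,\qquad \mathbb E\,e^{sX}\le e^{Cs^2}\quad\text{for }|s|\le1/2. \tag{1}$$

Second, let $K\subseteq[0,1]^E$ be a full-dimensional polytope given by rational inequalities. Let $g$ be a convex function on $K$, computable in polynomial time and polynomially bounded. One can sample in polynomial time, up to any inverse polynomial total variation, a vector $Y$ with density proportional to $e^{-g}$ on $K$. Let $\operatorname{sd}(c)$ be the standard deviation of $\langle c,Y\rangle$. The empirical mean and covariance of polynomially many samples give a point $y\in K$ and a function $\widehat{\operatorname{sd}}$ such that, for all $c$,

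$$|\langle c,y-\mathbb EY\rangle|\le\frac{\operatorname{sd}(c)}n,\qquad \tfrac12\operatorname{sd}(c)\le\widehat{\operatorname{sd}}(c)\le2\operatorname{sd}(c). \tag{2}$$

The probability that (2) fails can be made any inverse polynomial. This computation makes no call to the rank oracle.

### 3.2 Construction of a stock of bases

**Proposition 3.1** *With $\tilde O(n^{5/3})$ calls, one can find bases $A_1,\dots,A_L$ and a number $a_0$, with $f^*\le a_0\le\min(f(\emptyset),f(E))$, such that with probability at least $1-1/n$ the average $p$ of these bases satisfies*

$$p(S)-x(S)\ge a_0-\tau\qquad\text{for all }S\subseteq E. \tag{3}$$

**Proof:** Let $L$ be the least power of $2$ with $L\ge5hn/\tau$. We keep a list of $N$ bases $A_j$. Each element has a label $\pi(e)\in\{0,\dots,L\}$ and an integer demand $d(e)$, and $c(e)$ denotes the number of bases containing it. We put $U_\theta=\{e\mid\pi(e)\ge\theta\}$. An element is *active* if $c(e)<d(e)$ and $\pi(e)<L$.

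We start with one basis, and with all labels and demands equal to $0$. We raise the demands to $\lfloor Nx(e)\rfloor$, one unit at a time. After each unit, we repeat the attempt described below until no element is active. Then, if $N<L$, we duplicate every basis, double the demands and raise them again. There are $O(n\log L)$ unit increases in all.

*Attempt for an active element $e$.* Consider the powers of two $b$ which divide $\pi(e)+1$, in increasing order. For each of them, put $\theta=\pi(e)+1-b$, draw $5hb$ independent random indices $j$, and test whether $A_j\cap U_\theta$ spans $e$.

- At the first negative answer, let $e'$ be an element of smallest label in the circuit of $A_j+e$. Replace $A_j$ by $A_j+e-e'$ and end the attempt. We have $\pi(e')<\theta$, so $\pi(e')\le\pi(e)-b$.
- If all the answers are positive, increase $\pi(e)$ by one.

At any time at most one element is active, and it lacks exactly one unit. Labels and counts increase only for an active element, apart from duplications. Hence $c(e)\le d(e)$ whenever $\pi(e)\ge1$.

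Let us count the calls. The attempts which increase the label of a given element cost $O(hL\log L)$ in total. An attempt which ends with an exchange at the value $b$ costs $O(hb)$, and it passes the missing unit to an element whose label is lower by at least $b$. The label of the element which lacks the unit starts below $L$ and rises only when a label is increased. So the sum of these values $b$ is at most $nL+O(nL\log L)$. The total is $\tilde O(nL)=\tilde O(n^{5/3})$ calls.

The span of $A_j\cap U_\theta$ never decreases. This is clear when a label increases. In an exchange, if $\theta\le\pi(e')$, the whole circuit lies in $U_\theta$ and the span does not change. If $\theta>\pi(e')$, the set $A_j\cap U_\theta$ loses no element.

Let $\varphi(e,\theta)$ be the proportion of indices $j$ such that $A_j\cap U_\theta$ does not span $e$. It is nonincreasing in time and nondecreasing in $\theta$. If $\varphi(e,\theta)>1/b$, a series of $5hb$ tests is entirely positive with probability at most $n^{-5}$. There are fewer than $n^3$ series. So, with probability at least $1-1/n$, we have at the end $\varphi(e,\theta)\le1/b$ whenever $b$ is a power of two dividing $\theta$ and $\theta+b\le\pi(e)$. It follows that

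$$\varphi(e,\theta)\le\frac4{\pi(e)-\theta+1}\qquad\text{for all }\theta\le\pi(e).$$

Indeed, let $D=\pi(e)-\theta+1\ge2$, choose $b$ with $D/4<b\le D/2$, and round $\theta$ up to a multiple of $b$. The case $D=1$ is trivial.

The deficit of $A_j$ on $U_\theta$ is at most the number of elements of $U_\theta$ not spanned by $A_j\cap U_\theta$. Therefore
$$\sum_{\theta=1}^L\big(r(U_\theta)-p(U_\theta)\big)\le4n(1+\ln L)\le4nh,$$
and some $\theta\in\{1,\dots,L\}$ satisfies $r(U_\theta)-p(U_\theta)\le4nh/L$. We have $p\le x$ on $U_\theta$ and $p\ge x-1/L$ outside $U_\theta$. So, for every $S$,
$$(p-x)(S)\ge(p-x)(U_\theta)-n/L\ge f(U_\theta)-5nh/L\ge f(U_\theta)-\tau.$$
We take for $a_0$ the least value of $f$ on $\emptyset,E,U_1,\dots,U_L$. ∎

### 3.3 Case of a basis with no deficit

**Proposition 3.2** *Given a basis $B$ with $\delta_B(S^*)=0$, one can find a minimizer of $f$ with $O(n\log(nq)\log n)$ calls, with probability at least $1-1/n$.*

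**Proof:** Put $c=B-x$. We keep a polytope $K$, initially $[0,1]^E$. At each step we compute a point $y$ satisfying (2) for the uniform distribution on $K$. We sort $E$ by decreasing $y$ and we choose a prefix $S$, possibly empty, which minimizes $c(S)$. As $y$ is a convex combination of prefixes, $c(S)\le\langle c,y\rangle$.

- If $\delta_B(S)=0$, we record $S$ and add the inequality $\langle c,z\rangle\le c(S)$. Here $c(S)=f(S)$.
- Otherwise, binary search gives an element $e\in S$ not spanned by $B\cap S$, and then an element $e'\in B\setminus S$ of the circuit of $B+e$. We add the inequality $z(e)\le z(e')$. We have $y(e)\ge y(e')$.

An inequality of the second kind holds at $v$. Indeed, if $e\in S^*$, then $B\cap S^*$ spans $e$ and so contains $e'$. It also holds on the box $R$ of the points of $[0,1]^E$ which are at least $1/2$ on $B$ and at most $1/2$ elsewhere.

Suppose no recorded set is optimal. Then each of them has $c(S)\ge f^*+1/q=c(S^*)+1/q$. As $\|c\|_1\le2n$, the box $v+\frac1{4nq}(R-v)$ stays inside $K$. Its volume is $(8nq)^{-n}$. On the other hand, by (1) and (2), each step removes at least one fifth of the volume of $K$. This is impossible for more than $O(n\log nq)$ steps. We stop after this number of steps, or earlier if $K$ has no interior, and we return the best recorded set. ∎

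## 4 Algorithm based on random cuts

We now suppose that (3) holds. The algorithm keeps a basis $B$ and a value $a$ with $f^*\le a\le a_0$. The *excess* of this pair is

$$\operatorname{exc}(B,a)=a-(B-x)(S^*)=(a-f^*)+\delta_B(S^*).$$

**Proposition 4.1** *Suppose we are given such a pair $(B,a_1)$ and a number $t$, with $1\le t\le n$ and $\operatorname{exc}(B,a_1)\le t$. With $\tilde O(n^{5/3})$ calls, one can find a new pair whose excess is at most $t/2$ with probability at least $1-25\varepsilon$.*

Sections 4.1 to 4.3 prove this proposition. The search region is

$$K=\{z\in[0,1]^E\mid a_1-2t\le\langle B-x,z\rangle\le a_1+t\}.$$

The point $v$ satisfies both inequalities strictly, so $v\in K$ and $K$ is full-dimensional. We have $a_1\le f^*+t$. Hence, for $y\in K$ and $f^*\le a\le a_1$,

$$a-2t\le\langle B-x,y\rangle\le f^*+2t. \tag{4}$$

### 4.1 Definition of a tree of exchanges

Fix such $y$ and $a$. Sort $E$ as $e_1,\dots,e_n$ by decreasing $y$, and put $S_i=\{e_1,\dots,e_i\}$ for $0\le i\le n$. We call $i$ a *level*. Its weight is $\mu_i=y(e_i)-y(e_{i+1})$, with the conventions $y(e_0)=1$ and $y(e_{n+1})=0$. The weights are nonnegative, their sum is $1$, and $y=\sum_i\mu_iS_i$. We put

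$$\kappa=\sum_i\mu_i\,(a-f(S_i))^+.$$

A *tree of exchanges* for $(y,a)$ is a rooted tree with at most $h$ nodes on each branch. Each node $I$ carries a vector $D_I\in\{-1,0,1\}^E$ and a *credit* $\gamma_I\ge0$. A set of nodes is *closed* if it contains the ancestors of each of its nodes. We require:

- (a) For every closed set $\mathcal N$, the vector $B+\sum_{I\in\mathcal N}D_I$ is a basis.
- (b) $\langle D_I,y\rangle\ge0$ for every node $I$.
- (c) $\sum_{I\in\mathcal N}\langle D_I,y\rangle\ge\sum_{I\in\mathcal N}\gamma_I-\kappa$ for every closed set $\mathcal N$.
- (d) The total credit $Z=\sum_I\gamma_I$ satisfies $\langle B-x,y\rangle+Z\ge a-\varepsilon t$.
- (e) The credits are multiples of $n^{-2}$, and $Z\le2n$.

### 4.2 Control of the increase in the tree

**Theorem 4.1** *With $O(Q\log n)$ calls, and with probability at least $1-n^{-4}$, one can compute the shape and the credits of a tree of exchanges. Afterwards, any one vector $D_I$ can be computed with $O(Q\log n)$ calls, and all of them with $O(n\log n)$ calls.*

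**Proof:** We build a tree with fewer than $2n$ nodes, with $Z\le 2n$, which satisfies (a), (b), (c) and

$$\langle B-x,y\rangle+Z\ge a-\varepsilon t/2. \tag{5}$$

We then round the credits down to multiples of $n^{-2}$, which costs at most $2/n\le\varepsilon t/2$.

*First part: random exchanges.* By the greedy algorithm,
$$G:=\max_{A\text{ basis}}\langle A-B,y\rangle=\sum_i\mu_i\,\delta_B(S_i).$$
We start from $A=B$ and make $Q$ trials. In a trial we draw $e\in E$ uniformly. If $e\notin A$, we exchange $e$ with an element of smallest $y$ in the circuit of $A+e$, provided this increases $\langle A,y\rangle$. If at the end $\langle A-B,y\rangle\ge2t$, we return a single node with $D=A-B$ and $\gamma=\langle D,y\rangle$. It satisfies (5) by (4).

Suppose $G\ge52thn/Q$, so that $G\ge4t$. As long as the increase is below $2t$, an optimal basis $A^*$ satisfies $\langle A^*-A,y\rangle\ge G/2$. By Brualdi's theorem [5], there is a bijection $e\mapsto e'$ from $A^*\setminus A$ to $A\setminus A^*$ such that each $A+e-e'$ is a basis. So a trial gains at least $G/(2n)$ in expectation, and it never gains more than $1$. From any state, the expected number of trials needed to reach the increase $2t$ is therefore at most $(2t+1)2n/G\le6tn/G$. By Markov's inequality, each group of $\lceil12tn/G\rceil\le13tn/G$ trials succeeds with probability at least $1/2$. There are at least $4h$ groups, so all of them fail with probability at most $n^{-4}$.

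If the trials fail we use the construction below, and we may analyse it under the assumption $G\le52thn/Q$. By (4),
$$\Gamma:=\sum_i\mu_i(f(S_i)-a)^+\le\sum_i\mu_i(f(S_i)-f^*)=G+\langle B-x,y\rangle-f^*\le G+2t.$$
Hence

$$G\le\zeta Q\quad\text{and}\quad\Gamma\le\zeta Q,\qquad\text{where }\zeta=54\,thn/Q^2. \tag{6}$$

*Second part: the tree associated with a threshold.* We query $r(S_i)$ for the multiples $i$ of $\tau$. For any level $i$, let $\tilde r_i$ be the maximum of $|B\cap S_i|$ and of the rank at the last queried level $i'\le i$. Then
$$\tilde r_i\le r(S_i)\le\tilde r_i+\tau,$$
and $\tilde r_i=r(S_i)$ for $i=0$ and $i=n$. Put $s_i=\tilde r_i-x(S_i)-a$.

Let $w$ be a number with $2\tau\le w\le Q/8$. We *mark* the levels $0$ and $n$, and every level $i$ such that
$$\tilde r_i-|B\cap S_i|\le Q\qquad\text{and}\qquad s_i\le w.$$
The nodes of the tree are intervals $[i,j]$ with marked ends, and the root is $[0,n]$. A node with marked levels in its interior is split at the median one into two children. The other nodes are leaves.

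A node $I=[i,j]$ split at the level $k$ receives
$$D_I=B[S_i,S_k]+B[S_k,S_j]-B[S_i,S_j],\qquad \gamma_I=\mu_k\big(a+s_k^+-(B-x)(S_k)\big).$$

Let now $I=[i,j]$ be a leaf. We say a basis $A$ is *cheap* for $I$ if $\tilde r_l-|A\cap S_l|\le Q$ for $l=i$ and $l=j$. The basis $B$ is cheap. Among $B$ and the cheap bases of the stock, we choose a basis $A$ which maximizes $\sum_{i<l<j}\mu_l(A-x)(S_l)$, and we call this maximum $V_I$. Let $X_I$ be whichever of $A[S_i,S_j]$ and $B[S_i,S_j]$ has the larger product with $y$. We set
$$D_I=X_I-B[S_i,S_j],\qquad \gamma_I=V_I-\sum_{i<l<j}\mu_l(B-x)(S_l).$$

The shape and the credits require no further call. The credits are nonnegative. As $a\le f^*+n$, a level $l$ contributes at most $2n\mu_l$ to them, so $Z\le2n$. All the deficits involved in one vector $D_I$ are at most $Q+\tau$, and the nodes of a given depth concern disjoint sets of elements. So lemma 3.1(i) gives the two announced costs.

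Property (b) follows from lemma 3.1(iii) for a split node, and from the choice of $X_I$ for a leaf.

Let $\mathcal N$ be closed. Since $B[\emptyset,E]=B$, the sum $B'=B+\sum_{I\in\mathcal N}D_I$ telescopes. It is the union of one basis of $(\mathcal M|S_j)/S_i$ for each interval $[i,j]$ of a subdivision of $[0,n]$. This basis is $X_I$ for a leaf $I\in\mathcal N$, and $B[S_i,S_j]$ otherwise. Such a union is a basis of $\mathcal M$, which proves (a).

To prove (c), write $\langle B'-B,y\rangle=\sum_l\mu_l(|B'\cap S_l|-|B\cap S_l|)$ and group the levels as follows.

- At the level $k$ where a node $I\in\mathcal N$ is split, $|B'\cap S_k|=r(S_k)$. Since $a+s_k^+\le\max(a,f(S_k))$, this level contributes at least $\gamma_I-\mu_k(a-f(S_k))^+$.
- The interior levels of a leaf $I\in\mathcal N$ contribute together at least $\gamma_I$, by lemma 3.1(ii) for $A$ and the choice of $X_I$.
- Every other level contributes a nonnegative amount, by lemma 3.1(ii) for $B$.

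This proves (c).

*Third part: the choice of the threshold.* Since $a\le\min(f(\emptyset),f(E))$, we have $a+s_i^+=(B-x)(S_i)$ for $i=0$ and $i=n$. Therefore
$$V(w):=\langle B-x,y\rangle+Z=\sum_{i\text{ marked}}\mu_i(a+s_i^+)+\sum_{I\text{ leaf}}V_I .$$

We first bound $V_I$. By (3), the average deficit of the stock at a marked level $0<i<n$ is
$$r(S_i)-p(S_i)\le f(S_i)-a+\tau\le s_i+2\tau\le2w.$$
At the levels $0$ and $n$ it is zero. By Markov's inequality, the proportion $\beta$ of bases of the stock which are not cheap for $I$ is at most $4w/Q\le1/2$.

Let $\mu_I$ be the weight of the interior levels of $I=[i,j]$, and let $\Gamma_I$ be their contribution to $\Gamma$. Consider the quantity
$$\sum_{i<l<j}\mu_l\big((A-x)(S_l)-a+\tau\big).$$
Its average over the stock is nonnegative by (3), and it never exceeds $\Gamma_I+\tau\mu_I$. So it is at least $-2\beta(\Gamma_I+\tau\mu_I)$ for some cheap basis. This gives
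$$V_I\ge(a-2\tau)\mu_I-\frac{8w}Q\,\Gamma_I .$$

By (6), the levels with $\tilde r_i-|B\cap S_i|>Q$ have total weight at most $\zeta$. Among the other levels $0<i<n$, let $m(w)$ be the weight of those with $s_i>w$. Those with $w/2<s_i\le w$ are marked. Hence

$$V(w)-a\ \ge\ \frac w2\big(m(w/2)-m(w)\big)-2\tau\big(m(w)+\zeta\big)-8w\zeta. \tag{7}$$

We try the thresholds $w_j=2^j\cdot16h\tau$ for $0\le j\le J$, where $J\le h$ is the last index with $w_J\le Q/8$. We keep the one with the largest $V(w)$. Put $m_0=m(w_0)$. Since $s_i\le f(S_i)-a$, we have $m(w_J)\le\Gamma/w_J\le16\zeta$.

If $m_0\le64h\zeta$, then (7) and the definition of $Q$ give
$$V(w_0)-a\ge-258\,h\tau\zeta=-258\cdot54\,\frac{th^2n\tau}{Q^2}\ge-\frac{\varepsilon t}2.$$

If $m_0>64h\zeta$, then $m_0-m(w_J)\ge m_0/2$. So some $j\ge1$ satisfies $m(w_{j-1})-m(w_j)\ge m_0/(2h)$. As $w_j\ge32h\tau$, inequality (7) gives
$$V(w_j)-a\ge\frac{w_jm_0}{4h}-4\tau m_0-\frac{w_jm_0}{8h}\ge0.$$

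In both cases (5) holds. ∎

### 4.3 Probabilistic approach

We put
$$\sigma_0=1280\,t,\qquad \sigma_1=3t+2h\sigma_0,\qquad \eta=\frac{\varepsilon t}{2C\sigma_1^2},\qquad T=\left\lceil\frac{6n\ln n}{\eta\varepsilon t}\right\rceil=\tilde O(n).$$

**Algorithm.** For $k=1,\dots,T$ we perform the following steps.

**Step 1:** Let $Y$ have density proportional to $\exp(-\eta\sum_{l<k}g_l)$ on $K$. Compute $y$ and $\widehat{\operatorname{sd}}$ as in (2), and then a tree of exchanges for $(y,a_k)$.

**Step 2:** Put $c=B-x$ and $d=0$. If $Z=0$, go to step 3. Otherwise draw a node with probability proportional to its credit, and follow the branch from the root to this node. Let $\rho_I$ be the probability that $I$ lies on this branch, that is, the credit of the subtree of $I$ divided by $Z$. At each node $I$ of the branch, compute $D_I$.

- If $\widehat{\operatorname{sd}}(D_I)\le\sigma_0\rho_I$, add $D_I/\rho_I$ to $c$ and continue.
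- Otherwise put $d=D_I/(2\rho_I)$ and *interrupt* the branch.

**Step 3:** Define the convex function $g_k(z)=\langle c,z\rangle+\langle d,z\rangle^+$. Draw a level $i$ with probability $\mu_i$, and put $a_{k+1}=\min(a_k,f(S_i))$.

At iteration $k$, consider the nodes with $\rho_I>0$. Let $\mathcal A$ be the set of those which pass the test of step 2 together with all their ancestors. Let $\mathcal R$ be the set of those which fail it although all their proper ancestors pass it. If $Z=0$, both sets are empty. These sets do not depend on the node which is drawn. By (a),
$$B_k=B+\sum_{I\in\mathcal A}D_I$$
is a basis. At the end we draw $k$ uniformly in $\{1,\dots,T\}$, we compute this one basis $B_k$, and we return $(B_k,a_{T+1})$.

By theorem 4.1, the algorithm makes $O(ThQ\log n)=\tilde O(n^{5/3})$ calls. By (e), we have $\rho_I\ge1/(2n^3)$ on the branch, so

$$\|c\|_1+\|d\|_1\le n^5. \tag{8}$$

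In particular step 1 takes polynomial time.

The probability that some step 1 gives an incorrect result is at most $2Tn^{-4}\le\varepsilon$. We analyse the process in which every incorrect result is replaced by a correct one. It coincides with the algorithm with probability at least $1-\varepsilon$.

The next two lemmas compare the value of the random cut $g_k$ at the minimizer with its value on the search region. In both, $\mathbb E_2$ is the expectation over the draw of step 2, everything earlier being fixed. By the definition of $\rho_I$,

$$\mathbb E_2\,c=B_k-x. \tag{9}$$

**Lemma 4.1** $\ \mathbb E_2\,g_k(v)\le f^*-\frac12\delta_{B_k}(S^*)$.

**Proof:** Add to $\mathcal A$ the nodes $I\in\mathcal R$ with $D_I(S^*)>0$. The resulting set is closed, so it gives a basis, which has at most $r(S^*)$ elements in $S^*$. Hence $\sum_{I\in\mathcal R}D_I(S^*)^+\le\delta_{B_k}(S^*)$. By (9),
$$\mathbb E_2\,g_k(v)=(B_k-x)(S^*)+\tfrac12\sum_{I\in\mathcal R}D_I(S^*)^+\le f^*-\delta_{B_k}(S^*)+\tfrac12\delta_{B_k}(S^*).\qquad∎$$

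**Lemma 4.2** *Let $\Psi_k=-\frac1\eta\ln\mathbb E_Y\,e^{-\eta g_k(Y)}$, and let $\kappa_k$ be the value of $\kappa$ at iteration $k$. Then $\mathbb E_2\Psi_k\ge a_k-\kappa_k-3\varepsilon t$.*

**Proof:** By the Cauchy–Schwarz inequality,
$$\Psi_k\ge-\frac1{2\eta}\ln\mathbb E_Y\,e^{-2\eta\langle c,Y\rangle}-\frac1{2\eta}\ln\mathbb E_Y\,e^{-2\eta\langle d,Y\rangle^+}. \tag{10}$$

The form $B-x$ varies by at most $3t$ on $K$. Each of the at most $h$ vectors added to $c$ has $\operatorname{sd}$ at most $2\sigma_0$. So $\operatorname{sd}(c)\le\sigma_1$, and $2\eta\sigma_1\le1/2$. By (1) and (2), the first term of (10) is at least
$$\langle c,y\rangle-\sigma_1/n-2C\eta\sigma_1^2\ge\langle c,y\rangle-2\varepsilon t.$$

The second term is always nonnegative. Suppose the branch is interrupted. Then $\operatorname{sd}(d)\ge\sigma_0/4$. By (b) and (2), the mean of $\langle d,Y\rangle$ is at least $-\operatorname{sd}(d)/16$. So, by (1), we have $\langle d,Y\rangle\ge\sigma_0/64$ with probability at least $1/5$. As $\eta\sigma_0\le1$,
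$$\mathbb E_Y\,e^{-2\eta\langle d,Y\rangle^+}\le1-\tfrac15\big(1-e^{-\eta\sigma_0/32}\big)\le e^{-\eta\sigma_0/320}.$$
In this case the second term is at least $\sigma_0/640=2t$.

Let $\omega$ be the probability of an interruption. The branch is not interrupted exactly when the drawn node lies in $\mathcal A$, so $\sum_{I\in\mathcal A}\gamma_I=(1-\omega)Z$. By (9) and (c),
$$\mathbb E_2\Psi_k\ge\langle B-x,y\rangle+(1-\omega)Z+\omega\cdot2t-\kappa_k-2\varepsilon t.$$
Finally, $\langle B-x,y\rangle+Z\ge a_k-\varepsilon t$ by (d), and $\langle B-x,y\rangle+2t\ge a_k$ by (4). The lemma follows, whatever the value of $\omega$. ∎

**Proof of proposition 4.1:** The quantities $\Psi_k$ telescope:
$$\exp\Big(-\eta\sum_k\Psi_k\Big)=\frac1{\operatorname{vol}K}\int_K\exp\Big(-\eta\sum_kg_k(z)\Big)\,dz.$$
We restrict the integral to the set $v+n^{-6}(K-v)\subseteq K$, whose relative volume is $n^{-6n}$. By (8), $g_k(z)\le g_k(v)+\varepsilon t$ on this set. Hence
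$$\sum_k\Psi_k\le\sum_kg_k(v)+\varepsilon tT+\frac{6n\ln n}\eta\le\sum_kg_k(v)+2\varepsilon tT.$$

By step 3, the conditional expectation of $a_k-a_{k+1}$ is $\kappa_k$. So $\sum_k\mathbb E\,\kappa_k\le a_1-f^*\le t\le\varepsilon tT$. Taking expectations and using lemmas 4.1 and 4.2, we obtain
$$\frac1T\sum_{k=1}^T\mathbb E\Big[a_k-f^*+\tfrac12\delta_{B_k}(S^*)\Big]\le6\varepsilon t.$$

As $f^*\le a_{T+1}\le a_k$, the expected excess of the returned pair is at most $12\varepsilon t$. The excess is nonnegative, so it exceeds $t/2$ with probability at most $24\varepsilon$. Adding the probability $\varepsilon$ of an incorrect step 1 gives the result. ∎

### 4.4 Proof of theorem 1.2

We build the stock by proposition 3.1, and we draw $B$ uniformly from it. By (3), the expected excess of $(B,a_0)$ is $a_0-(p-x)(S^*)\le\tau$. So the excess is at most $10\tau$ with probability at least $9/10$.

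Let $t$ be the least power of $2$ with $t\ge10\tau$. We apply proposition 4.1 with the values $t,t/2,\dots,1$. There are at most $h$ applications, so all of them succeed with probability at least $1-25\varepsilon h=39/40$. The last pair then has excess at most $1/2$. Since $\delta_B(S^*)$ is a nonnegative integer, it is zero, and proposition 3.2 gives a minimizer.

If an earlier failure makes a step impossible, or makes the run exceed its bound on calls or on time, we stop and return $\emptyset$. The number of calls is $\tilde O(n^{5/3}+n\log q)$. The probability of failure is at most $1/10+1/40+2/n<1/2$. ∎

## 5 Conclusion

The program $(PL)$, the strength and the principal partition of a loopless matroid can be computed exactly, with high probability, from $n^{5/3}(\log nW)^{O(1)}$ ranks. The proof uses two properties which matroids have and general polymatroids lack. A deficit bounds the number of exchanges needed to repair a basis, and a deficit smaller than $1$ is zero.

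The result has limits. It concerns the rank oracle, and we do not obtain the same bound with an independence oracle. The algorithm can err with small probability, and it does not write $\lambda_{\max}u$ as a convex combination of independent sets. Its running time outside the oracle is a polynomial of high degree, because of the sampling in step 1.

We see no reason for the exponent $5/3$ to be optimal. A stock of precision $\tau$ costs about $n^2/\tau$ calls, the cuts cost about $n\sqrt{n\tau}$, and the two balance at $\tau=n^{1/3}$. A natural next goal is $n^{3/2}$, the bound known for unweighted matroid intersection with a rank oracle [6].
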